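# When Scores Learn More Than Geometry: Distribution Recovery with $o(\sigma^{-2})$ Score Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a data manifold, the score at noise level $\sigma$ carries the **support** at order $\sigma^{-2}$ and the **density** at order $1$. Existing small-noise samplers accordingly tolerate a score error of $o(\sigma^{-2})$ for geometric tasks, but need $o(1)$ to recover the data distribution. We prove that this separation is local. On a convex set around the data, the density also appears at order $\sigma^{-2}$, in the position of a thin layer at the **medial axis**. For almost every manifold of codimension at least three, this layer determines the entire distribution. We derive three consequences: i) in $L^q$, the true separation between geometry and density is $\Theta(\sigma^{-2/q})$, so it disappears in the supremum norm; ii) an explicit Markov chain, which knows neither the manifold nor any data point, **samples the data distribution from scores with error $o(\sigma^{-2})$** at two small noise levels, and both the error rate and the number of levels are optimal; and iii) the same tolerance holds for posterior sampling with the data prior. The results extend to codimension two on sufficiently large sets, and they fail for an open class of hypersurfaces.

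## 1 Introduction

Score-based methods access a distribution $\mu$ on $\mathbb R^d$ through estimates of

$$s^\mu_\sigma:=\nabla\log p_\sigma,\qquad p_\sigma:=\mu*\mathcal N(0,\sigma^2I).$$

These estimates are least reliable when $\sigma$ is small. It is therefore important to know which features of $\mu$ survive a given amount of score error as $\sigma\to0$.

Li, Shen, Hsieh and He (2025) studied this question when $\mu$ is supported on a manifold $\mathcal M$. They showed that, close to $\mathcal M$, the distance to the manifold enters $\log p_\sigma$ at order $\sigma^{-2}$ and the density enters at order $1$. They measured score error in $L^\infty(K)$, where $K$ is a compact set around the data, such as the box to which images are clipped. Their guarantee for recovering $\mu$ requires error $o(1)$, whereas their tempered Langevin dynamics samples the uniform measure with errors nearly as large as $\sigma^{-2}$. This led them to propose geometric learning as the attainable goal. It leaves a basic question open:

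> *Does a score error between $1$ and $\sigma^{-2}$ destroy the density, or does it only hide the density from existing samplers?*

We show that it generically only hides it. A convex set $K$ around $\mathcal M$ generically contains points with two nearest neighbors $a,b\in\mathcal M$. Near such a point, the denoiser switches from $a$ to $b$ across a layer of width $\sigma^2$. Changing the density ratio $p(a)/p(b)$ moves this layer by an amount comparable to its width, and so changes the score by $\Theta(\sigma^{-2})$.

This observation gives density ratios only for special pairs of distant points. It also encodes them in displacements of size $\sigma^2$, while a coarse score locates the manifold only up to $o(1)$. We overcome both obstacles in the following results.

- **Theorem 3.3** shows that, after almost every small polynomial perturbation of a manifold of codimension at least three, these pairs connect every point to every other point. **Theorems 4.1 and 4.2** then give the exact scale of density information and characterize the density changes that remain invisible.
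- **Theorems 5.1 and 5.2**, our main results, give a sampler for $\mu$ that tolerates arbitrary score errors of size $o(\sigma^{-2+2/q})$ in $L^q(K)$. It uses the noise levels $\sigma$ and $2\sigma$, and its mixing time does not depend on $\sigma$. **Theorem 5.3** shows that the error rate cannot be improved and that one level is not enough.
- **Theorem 6.1** gives the same guarantee for Bayesian inverse problems with prior $\mu$.

The tolerable errors are as follows. The last two rows concern generic manifolds.

| Error norm | To identify $\mathcal M$ | To sample $\mu$ |
|---|---|---|
| $L^\infty$ on a thin tube (Li et al., 2025) | $o(\sigma^{-2})$ | $o(1)$ |
| $L^q(K)$, $K$ convex | $o(\sigma^{-2})$ | $o(\sigma^{-2+2/q})$, sharp |
| $L^\infty(K)$, $K$ convex | $o(\sigma^{-2})$ | $o(\sigma^{-2})$, sharp |

Our results are consistent with the theorems of Li et al. Their expansion holds on a thin tube, and their negative result concerns the distribution whose score equals the erroneous field. That distribution can be wrong even though the field still determines $\mu$.

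### 1.1 Related Work

**Geometry before density.** The singular normal component of the score is analyzed by Lu et al. (2023) and Liu et al. (2025). Support recovery is studied by Pidstrigach (2022) and Alieva et al. (2026). The dominance of geometry has been used for Riemannian optimization (Kharitenko et al., 2025), finite-sample coverage (Shen et al., 2026) and the analysis of training (Huang et al., 2026). These works use the leading-order score to extract geometry. We use it to extract the density.

**Sampling with inexact scores.** Guarantees for reverse diffusion (De Bortoli, 2022; Chen et al., 2023) need accurate scores at large noise levels as well. At a fixed small level, guarantees for plug-and-play methods need vanishing error or exact scores (Laumont et al., 2022; Pesme et al., 2025). To our knowledge, no earlier method recovers $\mu$ from small-noise scores alone when their error does not vanish.

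**Shocks in the score.** The logistic profile of the transition layer goes back to the viscous Burgers equation (Hopf, 1950). For diffusion models, Sarkar (2026) derives it for binary decompositions of the density, with the interface determined by the log-ratio of the two components. Garnier-Brun et al. (2026) study such shocks in random landscapes. Our Theorem 3.1 is the manifold version of this known calculation. The new results are that the layers jointly determine a density on a connected manifold, and that this density can be sampled without knowing the manifold.

**Medial axes and Markov chains.** Transversality is a standard tool for studying generic distance functions (Mather, 1983; Arnal et al., 2023). We use it with finite-dimensional perturbations, in the spirit of Hunt et al. (1992). Our sampler is a Metropolis chain with an involutive proposal (Tierney, 1998), and its irreducibility proof is an elementary version of the Chow–Rashevskii argument from control theory. Recovering weights from pairwise ratios through a Markov chain is familiar from ranking (Negahban et al., 2017).

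## 2 Preliminaries and Notation

**Assumption 2.1.** The set $\mathcal M\subset\mathbb R^d$ is a compact, connected $C^4$ submanifold without boundary, of dimension $n\ge1$ and codimension $c=d-n\geq1$. The data law is $\mu=p\,d\mathcal M$, where $d\mathcal M$ is the volume measure and $p$ is continuous and positive. The set $K$ is compact and convex, and its interior $\Omega$ contains $\mathcal M$.

We write $T_a$ and $N_a$ for the tangent and normal spaces at $a$, and $\Pi_a$ and $\Pi_a^\perp$ for the orthogonal projections onto them.

### 2.1 Denoisers and Score Error

Let $\pi_{x,\sigma}(da)\propto e^{-\|x-a\|^2/(2\sigma^2)}\mu(da)$ be the posterior law of the clean point. Its mean is the denoiser

$$D^\mu_\sigma(x)=x+\sigma^2s^\mu_\sigma(x).$$

We omit $\mu$ when it is clear. We treat variance-exploding smoothing, from which the variance-preserving score is obtained by rescaling.

An algorithm can evaluate a measurable field $s(\cdot,\tau)$ on $K$ for $\tau\in\{\sigma,2\sigma\}$. The field need not be continuous or a gradient. For $1\le q\le\infty$, its normalized error is

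$$\varepsilon_\sigma:=\sigma^{2-2/q}\max_{\tau\in\{\sigma,2\sigma\}}\|s(\cdot,\tau)-s^\mu_\tau\|_{L^q(K)}.\tag{1}$$

Here $L^q(K)$ refers to Lebesgue measure, and $q=\infty$ means the pointwise supremum. We put $\hat D_\tau(x)=x+\tau^2s(x,\tau)$.

### 2.2 The Medial Axis

Let $P(x)$ be the set of points of $\mathcal M$ nearest to $x$, identified with its element when it is a singleton. The medial axis is the set where $P(x)$ has at least two elements.

For $a\in P(x)$, the Hessian of $\frac12\|x-\cdot\|^2$ on $\mathcal M$ at $a$ is

$$H(x,a)=I-A_{x-a}\succeq0,$$

where $A_v:T_a\to T_a$ is the shape operator in the normal direction $v$. Put $\Delta(x,a)=\det H(x,a)$. We call $a$ *nondegenerate* if $\Delta(x,a)>0$.

A **crossing** is a point $x\in\Omega$ with exactly two nearest points $a,b$, both nondegenerate. We also write it as $(x,a,b)$. For a nonzero $v\in N_a$, the **cut point** of the ray $\{a+tv:t\ge0\}$ is the last point $x$ on it with $a\in P(x)$, if there is one.

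## 3 Central Insight: The Medial Axis Records the Density

Near a crossing $(x,a,b)$, the two nearest points continue to local minimizers $\alpha(y)$ and $\beta(y)$ of the distance from $y$. Define

$$g(y)=\tfrac12\|y-\alpha(y)\|^2-\tfrac12\|y-\beta(y)\|^2,\qquad
\kappa(y)=\log\frac{p(\beta(y))\,\Delta(y,\beta(y))^{-1/2}}{p(\alpha(y))\,\Delta(y,\alpha(y))^{-1/2}}.\tag{2}$$

Locally, the medial axis is the hypersurface $\{g=0\}$. Let $\ell(t)=1/(1+e^{-t})$.

**Theorem 3.1 (Informal Lemma B.1).** *Uniformly near a crossing,*

$$D_\sigma(y)=\alpha(y)+\big(\beta(y)-\alpha(y)\big)\,\ell\!\left(\frac{g(y)}{\sigma^2}+\kappa(y)\right)+o(1).$$

The denoiser is halfway between $a$ and $b$ where $g\approx-\sigma^2\kappa$. Its slope there has order $\sigma^{-2}$, so a denoiser error of $o(1)$ moves the halfway point by only $o(\sigma^2)$. At level $2\sigma$, the halfway point lies at $g\approx-4\sigma^2\kappa$. **Subtracting the two positions cancels the unknown location of the medial axis and leaves $\kappa$.** The determinants in (2) are geometric, so we obtain $p(b)/p(a)$.

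It remains to see whether these ratios determine $p$. Keep $b$ fixed and slide $x$ along the medial axis inside $b+N_b$. The other nearest point then moves, with velocity in

$$L(x,a,b):=H(x,a)^{-1}\Pi_a\big(N_b\cap(b-a)^\perp\big)\subset T_a.$$

Comparing the moving point with $b$ reveals how $p$ changes along these directions.

**Definition 3.2.** The manifold $\mathcal M$ is **linked in $K$** if the following hold.

- **(L1)** For almost every $(a,u)$ in the unit normal bundle, the ray $a+tu$ either has no cut point in $\Omega$, or its cut point is a crossing.
- **(L2)** For every $a\in\mathcal M$, the spaces $L(x,a,b)$, over all crossings $(x,a,b)$, span $T_a$.

The definition does not involve $p$. Condition (L2) is required at every point, and only crossings inside $K$ may be used. Nevertheless, it is typical.

**Theorem 3.3 (Almost every manifold is linked).** *Let $\mathcal M$ and $K$ satisfy Assumption 2.1. Let $\Lambda$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $16n+3$, and put $\mathcal M_\lambda=(\mathrm{id}+\lambda)(\mathcal M)$. For Lebesgue-almost every $\lambda$ in a neighborhood of $0\in\Lambda$:*

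1. *if $c\ge3$, then $\mathcal M_\lambda$ is linked in $K$;*
2. *if $c=2$, then $\mathcal M_\lambda$ is linked in every compact convex set containing a sufficiently large ball around the origin, whose radius may depend on $\lambda$.*

The proof is in Appendix B.2. In part 1, $K$ may be an arbitrarily small neighborhood of the convex hull of the data.

## 4 The True Scale of Density Information

Two different manifolds have scores at distance $\Theta(\sigma^{-2})$ in every $L^q(K)$, because their projections differ on an open set. We now compare two densities on the same manifold. Write $\operatorname{osc}f=\max f-\min f$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, and let $\nu\propto e^f\mu$ with $f$ continuous.*

1. ***Upper bounds.*** *For all $\sigma>0$,*
$$\sigma^2\|s^\nu_\sigma-s^\mu_\sigma\|_{L^\infty(K)}\le\operatorname{diam}(\mathcal M)\operatorname{osc}f.$$
*If $f$ is Lipschitz, then for every $1\le q\le\infty$,*
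$$\|s^\nu_\sigma-s^\mu_\sigma\|_{L^q(K)}\le C_K\operatorname{Lip}(f)\,\sigma^{-2+2/q}.$$

2. ***Matching lower bound.*** *If $\mathcal M$ is linked in $K$ and $\nu\ne\mu$, then for every $1\le q\le\infty$,*
$$\liminf_{\sigma\to0}\sigma^{2-2/q}\|s^\nu_\sigma-s^\mu_\sigma\|_{L^q(K)}>0.$$

3. ***Linear stability.*** *If $\mathcal M$ is linked in $K$, there are $r_0,N_0>0$, depending only on $\mathcal M$ and $K$, such that*
$$\liminf_{\sigma\to0}\sigma^2\|s^\nu_\sigma-s^\mu_\sigma\|_{L^\infty(K)}\ge r_0\tanh\!\Big(\frac{\operatorname{osc}f}{4N_0}\Big).$$

Thus geometry is stronger than density by exactly $\sigma^{-2/q}$. The factor $\sigma^{-2}$ suggested by the local expansion is correct only for $q=1$.

The next theorem describes what can remain hidden when the manifold is not linked or the observation region is smaller.

**Theorem 4.2 (Invisible density changes).** *Let $\mu,\nu,f$ be as above, and let $G\subset\mathbb R^d$ be open. If $f$ is constant on $P(x)$ for every $x\in G$, then $s^\nu_\sigma-s^\mu_\sigma=o(\sigma^{-2})$ locally uniformly on $G$. The converse holds whenever $P(x)$ is countable for all $x\in G$.*

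On a tube thinner than the reach, every $P(x)$ is a singleton, so every density change is invisible at leading order. This is the regime of Li et al. (2025). On a noncircular ellipse with $G=\mathbb R^2$, the invisible changes are exactly those symmetric about the major axis. More generally, codimension one must be excluded from Theorem 3.3.

**Corollary 4.3.** *Let $\mathcal M$ be a convex hypersurface with positive principal curvatures that is not a sphere. Then some $\nu\ne\mu$ on $\mathcal M$ satisfies $s^\nu_\sigma-s^\mu_\sigma=o(\sigma^{-2})$ uniformly on every compact set.*

**Implications for sample complexity.** Suppose $\mathcal M$ is known and linked. On a thin tube, the projection gives a score estimate with error $o(\sigma^{-2})$ without using any data. On $K$, consider a finite family of densities whose pairwise log-ratios have oscillation at least $\delta\in(0,1]$. By Theorem 4.1(3), their scores are separated by a constant multiple of $\delta\sigma^{-2}$ for small $\sigma$. Testing lower bounds for density estimation therefore transfer to coarse score estimation in $L^\infty(K)$. A statistical advantage for geometric learning has to rely on a weaker notion of error.

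## 5 Sampling the Data Distribution with $o(\sigma^{-2})$ Score Error

A coarse score cannot be trusted to move a sample along the manifold. Our sampler instead leaves the manifold along a normal ray, crosses the medial axis, and lands at the other nearest point.

Fix a resolution $\eta>0$ and put $\chi(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus\Omega)\}$. Let $J(y)$ be the finite-difference Jacobian with columns

$$\eta^{-2}\big(\hat D_\sigma(y+\eta^2\mathbf e_i)-\hat D_\sigma(y)\big),\qquad i=1,\dots,d.$$

**The Medial Walk.** Draw $y_0$ uniformly from $K$ and set $\hat a_0=\hat D_\sigma(y_0)$. One step from the current point $\hat a$ is as follows.

1. **Choose a normal ray.** Draw $z\sim\mathcal N(0,I)$. Let $\hat u$ be the unit vector along $(I-J(\hat a))z$, and put $y(t)=\hat a+t\hat u$.

2. **Find the jump.** Find the least $k\ge1$ such that
$$\|\hat D_\sigma(y((k+1)\eta))-\hat D_\sigma(y(k\eta))\|>\sqrt\eta.$$
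Put $t_-=(k-1)\eta$, $t_+=(k+2)\eta$ and $\hat b=\hat D_\sigma(y(t_+))$.

3. **Locate both layers.** For each $\tau\in\{\sigma,2\sigma\}$, bisect $[t_-,t_+]$ using
$$F_\tau(t)=\big\langle\hat D_\tau(y(t))-\tfrac12(\hat a+\hat b),\ \hat b-\hat a\big\rangle.$$
The midpoint replaces the left endpoint if $F_\tau<0$ there, and the right endpoint otherwise. Stop at length at most $\sigma^3$, and call the left endpoint $t_\tau$.

4. **Read off the ratio.** Compute
$$\hat\kappa=\frac{\langle\hat b-\hat a,\hat u\rangle\,(t_\sigma-t_{2\sigma})}{3\sigma^2},$$
$$\Gamma_a=\det\big(I-J(\hat a)+J(y(t_-))\big),\qquad\Gamma_b=\det\big(I-J(\hat b)+J(y(t_+))\big).$$

5. **Accept or reject.** Move to $\hat b$ with probability
$$\chi(y(k\eta))\min\big\{1,\ e^{\hat\kappa}\sqrt{\Gamma_b/\Gamma_a}\big\}.\tag{3}$$

If a query would leave $K$, or an expression is undefined, the walk stays at $\hat a$.

**Uniformly bounded error.** We begin with the norm used by Li et al. (2025).

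**Theorem 5.1.** *Suppose Assumption 2.1 holds and $\mathcal M$ is linked in $K$. Let $q=\infty$ and $\varepsilon_\sigma\to0$, so that the score error is $o(\sigma^{-2})$. Choose $\eta=\eta_\sigma\to0$ with*

$$\eta\ge1/\log(1/\sigma),\qquad\varepsilon_\sigma=o(\eta^3).$$

*Then, for every $T$, the law of the $T$-th iterate $\hat a_T$ converges weakly as $\sigma\to0$ to a law $\mu_T$ on $\mathcal M$ satisfying*

$$\|\mu_T-\mu\|_{\mathrm{TV}}\le Ce^{-\gamma T}.\tag{4}$$

*The law $\mu_T$ and the constants $C,\gamma>0$ do not depend on the score errors, and $C,\gamma$ depend only on $\mu$ and $K$. Each step uses $O(d+\log(1/\sigma))$ score evaluations, with a constant depending only on $\operatorname{diam}K$.*

In particular, the output converges weakly to $\mu$ if $T\to\infty$ sufficiently slowly as $\sigma\to0$. If the error is $O(\sigma^{-2+\delta})$ for some $\delta>0$, the choice $\eta=1/\log(1/\sigma)$ works without knowledge of $\delta$.

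**Error bounded on average.** When $q<\infty$, individual score values can be arbitrary, so we randomize the queries in two ways.

- Translate the base point of each of the four Jacobians, and the origin of the ray, by independent uniform vectors in the ball of radius $\eta^2$.
- In Step 3, use the majority sign of $F_\tau$ at $m$ independent uniform points of $[t,t+\eta\sigma^2]$. Here $m$ is the least odd integer above $2\log_2\log(1/\sigma)$, and zero counts as positive.

**Theorem 5.2.** *Suppose Assumption 2.1 holds and $\mathcal M$ is linked in $K$. Let $1\le q<\infty$ and $\varepsilon_\sigma\to0$, so that the $L^q(K)$ error is $o(\sigma^{-2+2/q})$. Choose $\eta\to0$ with $\eta\ge1/\log(1/\sigma)$ and $\varepsilon_\sigma=o(\eta^{2d+4})$. Then the randomized walk has the same limit $\mu_T$ as in Theorem 5.1. Each step uses $O(d+\log(1/\sigma)\log\log(1/\sigma))$ evaluations.*

For $q=2$, the hypothesis says that the noise predictor $-\tau s(\cdot,\tau)$ has vanishing mean-square error on $K$.

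**Theorem 5.3 (Optimality).** *Suppose Assumption 2.1 holds.*

1. ***The error rate is sharp.*** *For every $\epsilon>0$ and $q\in[1,\infty]$, there is $\nu\ne\mu$ with a positive continuous density on $\mathcal M$ such that*
$$\|s^\nu_\tau-s^\mu_\tau\|_{L^q(K)}\le\epsilon\,\tau^{-2+2/q}\quad\text{for all }\tau>0.$$

2. ***Two levels are needed.*** *For $\xi\in\mathbb R^d$, let $\mu_\xi(da)\propto e^{\langle\xi,a\rangle}\mu(da)$, and let $\nu_\sigma$ be its translate by $\sigma^2\xi$. Then $s^{\nu_\sigma}_\sigma=s^\mu_\sigma+\xi$ everywhere.*

By part 1, no algorithm can replace $o$ by $O$ in Theorems 5.1 and 5.2, even if it knows $\mathcal M$ and can query every noise level.

In part 2, $\nu_\sigma\to\mu_\xi$, and $\mu_\xi\neq\mu$ for suitable arbitrarily small $\xi$. Hence a sampler that uses one level, and does not know the exact position of the manifold, cannot tolerate even a small constant error. In contrast, our two-level guarantees remain valid when the data law is translated by any vector tending to zero (Appendix B.5).

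## 6 The Data Prior Is Robust in Bayesian Inverse Problems

Let $\phi$ be the negative log-likelihood of an observation. Li et al. (2025) obtain robustness to large score errors by replacing the prior $\mu$ with the uniform measure. On a linked manifold, the data prior can be kept.

**Theorem 6.1.** *Let $\phi:\mathbb R^d\to\mathbb R$ be continuous. In (3), replace $\hat\kappa$ by $\hat\kappa+\phi(\hat a)-\phi(\hat b)$. Then Theorems 5.1 and 5.2 hold with the posterior $\mu^\phi\propto e^{-\phi}\mu$ as the target in (4), and with $C,\gamma$ also depending on $\phi$.*

## 7 Conclusion

Whether a coarse score determines the data distribution depends on where it is accurate. Inside the reach, its leading order contains only geometry. On a convex neighborhood of a generic manifold of codimension at least three, its leading order also contains the density, and two small noise levels suffice to sample from it.

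**Limitations and future work.** a) Our hypotheses control the score at the medial axis. The training loss in $L^2(p_\sigma)$ gives this region exponentially small weight, so we do not claim that trained networks satisfy them. b) The guarantees are asymptotic in $\sigma$ for each fixed number of steps. The mixing constants may depend badly on the dimension. c) In codimension two, we prove genericity only for large $K$. d) We report no experiments.

## Appendix A. Additional Notation and Preliminaries

### A.1 Cut Points

For $a\in\mathcal M$ and $v\in N_a$, define

$$\psi_v(b)=\frac{2\langle v,b-a\rangle}{\|b-a\|^2}\quad(b\ne a),\qquad h(v)=\sup_{b\in\mathcal M\setminus\{a\}}\psi_v(b).$$

If $R_b$ is the reflection in the hyperplane $(b-a)^\perp$, the ambient gradient of $\psi_v$ is $2R_bv/\|b-a\|^2$. Hence

$$b\text{ is a critical point of }\psi_v|_{\mathcal M}\iff v\perp R_bT_b.\tag{5}$$

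Near $a$, write $\mathcal M$ as a graph over $T_a$:

$$b=a+\xi+\tfrac12\mathrm{II}(\xi,\xi)+\tfrac16S(\xi)+O(\|\xi\|^4).$$

Here $S$ is a cubic form with values in $N_a$. With $S_v=\langle v,S\rangle$, we get, uniformly in $a$,

$$\psi_v(b)=\frac{\langle A_v\xi,\xi\rangle+\frac13S_v(\xi)}{\|\xi\|^2}+O(\|v\|\|\xi\|^2).\tag{6}$$

Thus $\lambda_{\max}(A_v)\le h(v)<\infty$. The function $h$ is jointly continuous in $(a,v)$. Indeed, it is lower semicontinuous as a supremum. For upper semicontinuity, take a convergent sequence of near-maximizers and use (6) if its limit is $a$.

We also have the identity

$$\|a+tv-b\|^2-\|tv\|^2=\|b-a\|^2\big(1-t\psi_v(b)\big).$$

Together with (6), it gives the following facts.

- **(F1)** If $t\ge0$ and $th(v)<1$, then $a$ is the unique nearest point of $a+tv$ and is nondegenerate. A cut point exists exactly when $h(v)>0$, and it equals $x=a+v/h(v)$.
- **(F2)** The other nearest points of $x$ are the maximizers of $\psi_v$. Such a point is a nondegenerate nearest point exactly when it is a nondegenerate critical point of $\psi_v|_{\mathcal M}$.
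- **(F3)** If $h(v)>\max\{0,\lambda_{\max}(A_v)\}$, then $a$ is nondegenerate for $x$ and $\psi_v$ has a maximizer.
- **(F4)** If $h(v)=\lambda_{\max}(A_v)$, then $S_v$ vanishes on the top eigenspace of $A_v$. Otherwise (6) would exceed $h(v)$ for some small $\xi$ in that eigenspace.

### A.2 Local Structure at a Crossing

By the implicit function theorem, a nondegenerate nearest point continues to a $C^2$ map $\alpha(y)$. This is the only nearby critical point of the squared distance from $y$, and

$$d\alpha(y)=H(y,\alpha(y))^{-1}\Pi_{\alpha(y)}.\tag{7}$$

In particular, the set $U$ of points with a unique, nondegenerate nearest point is open and contains $\mathcal M$, and $P$ is $C^2$ on $U$.

Let $(x,a,b)$ be a crossing, and put $\rho=\|x-a\|$ and $u=(x-a)/\rho$. Near $x$, we have $P(y)\subset\{\alpha(y),\beta(y)\}$, so the set $\Sigma$ of crossings is locally $\{g=0\}$. Moreover,

$$\nabla g=\beta-\alpha,\qquad\langle b-a,u\rangle=\frac{\|b-a\|^2}{2\rho}>0.\tag{8}$$

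The ray therefore meets $\Sigma$ transversally. It follows that the set $\mathcal R$ of unit normals $(a,u)$ whose cut point is a crossing is open, and that $(a,u)\mapsto x$ is a local $C^1$ diffeomorphism from $\mathcal R$ to $\Sigma$. Each crossing has two preimages, one for each nearest point.

In the coordinates $a+tu$, the volume element is $t^{c-1}\det(I-tA_u)\,d\mathcal M(a)\,du\,dt$, where $du$ is surface measure on the unit normal sphere (Weyl, 1939). By (8), the cosine between $u$ and the normal of $\Sigma$ is $\|b-a\|/(2\rho)$. Hence, on $\mathcal R$,

$$d\mathcal M(a)\,du=\frac{\|b-a\|}{2\rho^c\,\Delta(x,a)}\,d\mathcal H^{d-1}(x).\tag{9}$$

## Appendix B. Proofs of Main Theorems

We first prove the layer formula and the genericity theorem. We then analyze an ideal Markov chain, which yields both the stability estimate and the sampling guarantees.

### B.1 Proof of Theorem 3.1

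**Lemma B.1.** *Under Assumption 2.1, the following hold as $\sigma\to0$.*

1. *If $y_\sigma\to x$, every weak limit point of $\pi_{y_\sigma,\sigma}$ is supported on $P(x)$.*
2. *On compact subsets of $U$, $D_\sigma=P+O(\sigma)$ uniformly.*
3. *Every crossing is the center of a closed ball $W\subset\Omega$ on which, uniformly,*
$$D_\sigma=\alpha+(\beta-\alpha)\,\ell\big(g/\sigma^2+\kappa+o(1)\big)+O(\sigma).$$

*Proof.* Put $E_y=\frac12\|y-\cdot\|^2$. Outside any neighborhood of $P(x)$, the function $E_x$ exceeds its minimum by a positive amount. A smaller neighborhood, on which the excess is less than half that amount, has positive $\mu$-mass. Since $E_{y_\sigma}\to E_x$ uniformly, part 1 follows.

For part 3, choose disjoint coordinate balls $B_a,B_b\subset\mathcal M$ around $a$ and $b$, and then a small ball $W$. We can arrange that, for $y\in W$, the function $E_y$ is uniformly strongly convex in both charts. We can also arrange that, outside the charts, it exceeds $E_y(\alpha(y))$ and $E_y(\beta(y))$ by a fixed positive amount. The posterior mass outside $B_a\cup B_b$ is then exponentially small.

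In $B_a$, center the coordinates at $\alpha(y)$ and rescale by $\sigma$. Strong convexity gives a Gaussian dominating function. Taylor's theorem and uniform continuity of $p$ yield

$$\int_{B_a}e^{-E_y/\sigma^2}d\mu=(2\pi\sigma^2)^{n/2}e^{-E_y(\alpha(y))/\sigma^2}\,\frac{p(\alpha(y))}{\sqrt{\Delta(y,\alpha(y))}}\,(1+o(1)),$$

uniformly in $y\in W$. The same domination shows that the posterior mean conditioned on $B_a$ is $\alpha(y)+O(\sigma)$. The corresponding statements hold for $B_b$. The log-odds of $B_b$ against $B_a$ are therefore $g/\sigma^2+\kappa+o(1)$, which proves part 3. Part 2 is the same argument with one chart. ∎

### B.2 Proof of Theorem 3.3

Assume $c\ge2$. Let $\Lambda_0\subset\Lambda$ be an open ball around $0$, so small that $\mathrm{id}+\lambda$ embeds $\mathcal M$ in $\Omega$ for all $\lambda\in\Lambda_0$. Geometric notation in this subsection refers to $\mathcal M_\lambda$. When $c=2$, we allow crossings anywhere in $\mathbb R^d$ until the end of the proof.

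We use standard facts about semialgebraic sets (Bochnak et al., 1998). They are finite unions of smooth manifolds. Projections preserve semialgebraicity and do not increase dimension. The domain of a semialgebraic map has dimension at most that of its image plus that of its largest fiber.

Let $\mathcal J$ be the space of 3-jets of immersions $\mathbb R^n\to\mathbb R^d$, that is, the values and first three derivatives at a point. Fix a finite atlas of $\mathcal M$. Composing its parametrizations with $\mathrm{id}+\lambda$ assigns jets to the points of $\mathcal M_\lambda$.

**Lemma B.2.** *Let $r\le4n+1$, and let $\mathcal Z\subset\mathcal J^r$ be semialgebraic of codimension greater than $rn$. For almost every $\lambda\in\Lambda_0$, no $r$ distinct points of $\mathcal M_\lambda$ have their jets in $\mathcal Z$. If $j$ of the points are the images of points of $\mathcal M$ fixed in advance, codimension greater than $(r-j)n$ suffices.*

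*Proof.* Polynomials of degree $4r-1\le16n+3$ interpolate arbitrary 3-jets at $r$ distinct points. So the map from $\lambda$ and the $r$ points to $\mathcal J^r$ is a submersion, already in the variable $\lambda$. It is $C^1$ because $\mathcal M$ is $C^4$. The preimage of $\mathcal Z$ is therefore a finite union of $C^1$ manifolds of dimension less than $\dim\Lambda$. Its projection to $\Lambda_0$ is null. ∎

The next lemma rules out a point at which a whole open set of cut points is degenerate.

**Lemma B.3.** *Consider tuples $(Q_1,Q_2,S_1,S_2)$ of two symmetric operators and two cubic forms on $\mathbb R^n$. Let $\mathcal F$ consist of the tuples for which $S_1+tS_2$ vanishes on the top eigenspace $V_t$ of $Q_1+tQ_2$ for every $t\in[0,1]$. Then $\mathcal F$ is semialgebraic of codimension at least $n+1$.*

*Proof.* We begin with a linear algebra fact. Suppose nonzero vectors $y$, each labeled by a number $t$, span a finite-dimensional space $Y$, and infinitely many labels occur. Then the pairs $(y,ty)$ span a space of dimension at least $\dim Y+1$. Otherwise their span would be the graph of an operator on $Y$ with infinitely many eigenvalues.

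The set $\mathcal F$ is semialgebraic by quantifier elimination. Let $V=\operatorname{span}\bigcup_tV_t$, and consider the part of $\mathcal F$ on which $\dim V=m$. Fix $V$ and the compressions of $Q_1,Q_2$ to $V$. These data determine every $V_t$: since $V_t\subset V$, it is also the top eigenspace of the compression of $Q_1+tQ_2$.

The off-diagonal blocks $B_1,B_2:V\to V^\perp$ satisfy $B_1\xi+tB_2\xi=0$ for $\xi\in V_t$. By the fact above with $y=\xi$, these are at least $(m+1)(n-m)$ independent linear conditions. The tensors $\xi^{\otimes3}$ span a space of dimension at least $m$. So the equations $S_1(\xi)+tS_2(\xi)=0$ give at least $m+1$ further conditions.

The choice of $V$ has $m(n-m)$ parameters. The codimension is therefore at least

$$(m+1)(n-m)+(m+1)-m(n-m)=n+1.\qquad∎$$

*Proof of Theorem 3.3.* We discard countably many null sets of parameters $\lambda$.

**Step 1: nondegenerate directions are dense.** We claim that, for every $a$, each nonempty open set $O\subset\{v\in N_a:h(v)>0\}$ contains a vector with $h(v)>\lambda_{\max}(A_v)$.

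Suppose not. Choose $e_1,e_2\in\mathbb Q^d$ such that the vectors $v_i=\Pi_a^\perp e_i$ are independent and $v_1+tv_2\in O$ for $t\in[0,1]$. By (F4), the tuple $(A_{v_1},A_{v_2},S_{v_1},S_{v_2})$ lies in $\mathcal F$.

For a fixed 1-jet, the second derivatives map affinely onto the pairs $(A_{v_1},A_{v_2})$. For a fixed 2-jet, the third derivatives map affinely onto the pairs $(S_{v_1},S_{v_2})$. By Lemma B.3, the jet at $a$ thus lies in a semialgebraic set of codimension at least $n+1$ that depends only on $e_1,e_2$. Lemma B.2 excludes this.

**Step 2: mirror points are rare.** Call $b\ne a$ a *mirror point* of $a$ if $R_bT_b=T_a$. This condition has codimension $nc$. By Lemma B.2, no $a$ has a mirror point when $c\ge3$, since $nc>2n$. When $c=2$, each $a$ has at most one, since $4n>3n$.

If $b$ is not a mirror point, (5) shows that

$$Z_b=\{v\in N_a:b\text{ is critical for }\psi_v\}$$

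is a proper subspace of $N_a$.

**Step 3: every point has usable directions.** We claim that each $a$ has a nonempty open set $O_a\subset N_a$ with the following property. For $v\in O_a$, the cut point exists, it lies in $\Omega$ if $c\ge3$, the point $a$ is nondegenerate for it, and no maximizer of $\psi_v$ is a mirror point.

The map $b\mapsto\Pi_a(b-a)$ from the closed manifold $\mathcal M_\lambda$ to $T_a$ is not surjective, so its mod 2 degree is zero (Milnor, 1965, §4). It is a local diffeomorphism at $a$, so it must vanish at some $b\neq a$. Then $v=b-a$ is normal and $h(v)\ge\psi_v(b)=2$. The cut point of $v$ lies on the segment $[a,b]$, which is contained in $\Omega$ by convexity. Since $h$ is continuous, an open set of directions has its cut points in $\Omega$. If $a$ has no mirror point, Step 1 now gives $O_a$.

Suppose $c=2$ and $a$ has a mirror point $b_0$. Consider the open set

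$$\{v\in N_a:h(v)>\max(0,\psi_v(b_0))\}.$$

If it were empty, a nonzero $v$ with $\psi_v(b_0)=0$ would satisfy $h(\pm v)\le0$, so $\mathcal M_\lambda$ would lie in a hyperplane. This is excluded by Lemma B.2 applied to $d+1=n+3$ fixed points. Hence the set is nonempty, and Step 1 again gives $O_a$.

**Step 4: failure of (L2) produces witnesses.** Suppose a unit vector $\xi\in T_a$ is orthogonal to every $L(x,a,b)$. For each $v\in O_a$, we claim that one of the following configurations exists among the maximizers of $\psi_v$. We call it a *witness* for $v$.

- **(W1)** Two distinct critical points of $\psi_v$ with equal values.
- **(W2)** A degenerate critical point of $\psi_v$.
- **(W3)** A critical point $b$ such that $\psi_v(b)>0$, the operator $H=I-A_v/\psi_v(b)$ is invertible, and $H^{-1}\xi\in R_bT_b$.

If the maximizers give neither (W1) nor (W2), the cut point is a crossing $(x,a,b)$ by (F2) and (F3), and $H=H(x,a)$. Put $\zeta=H^{-1}\xi\in T_a$. Since $H$ is symmetric, $\xi\perp L(x,a,b)$ gives

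$$\zeta\in\big(N_b\cap(b-a)^\perp\big)^\perp=T_b+\mathbb R(b-a)=R_bT_b+\mathbb R(b-a).$$

The vector $v$ is orthogonal to $\zeta$ and to $R_bT_b$, but not to $b-a$. Hence $\zeta\in R_bT_b$, which is (W3).

We now count codimensions, with the jet at $a$ and the vectors $v,\xi$ fixed. The ambient gradient of $\psi_v$ never vanishes, so the map from the jet at $b$ to the 2-jet of $\psi_v$ in the chart is a submersion. Thus (W1) has codimension $2n+1$ in $\mathcal J^2$, and (W2) has codimension $n+1$ in $\mathcal J$.

For (W3), fix the position $b$. The plane $R_bT_b$ ranges over a Grassmannian of dimension $nc$. The planes that contain $\zeta$ and lie in $v^\perp$ form a subset of dimension $(n-1)(c-1)$. So (W3) has codimension $n+c-1\ge n+1$.

In all three cases, **a witness with $j$ points has codimension at least $jn+1$.**

**Step 5: proof of (L2).** Choose $e_1,\dots,e_{2n}\in\mathbb Q^d$ successively, together with a witness for each $v_i=\Pi_a^\perp e_i$. At each stage, take $v_i\in O_a$ outside the spaces $Z_b$ of all previously chosen witness points $b$. This is possible because those spaces are proper, by Steps 2 and 3. The new witness points are critical for $\psi_{v_i}$, so they differ from all earlier ones.

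We obtain $r\le4n$ distinct points, all different from $a$. For a fixed jet at $a$ and a fixed $\xi$, their jets satisfy a condition of codimension at least $rn+2n$. The unit vector $\xi$ has $n-1$ parameters. Therefore the jets of all $r+1$ points lie in a semialgebraic set of codimension at least

$$rn+2n-(n-1)=(r+1)n+1.$$

This set depends only on the rational vectors and the witness types. Lemma B.2 excludes all these countably many configurations, which proves (L2).

When $c=2$, note that $n$ crossings suffice to span $T_a$. They continue to spanning crossings at all nearby points, by Appendix A.2. By compactness, a bounded set of crossings suffices for the whole manifold. So (L2) holds for all sufficiently large $K$.

**Step 6: proof of (L1).** Fix a point of $\mathcal M$, with image $a$, and fix $e\in\mathbb R^d$. Suppose $v=\Pi_a^\perp e\ne0$ has a cut point that does not have exactly two nearest points, both nondegenerate. By (F2)–(F4), either $S_v$ vanishes on the top eigenspace of $A_v$, or (W1) or (W2) occurs. The first condition has positive codimension in the jet at $a$. By Lemma B.2 with one fixed point, each condition holds only for a null set of $\lambda$.

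The exceptional triples $(\lambda,a,e)$ form a Borel set, because having a cut point and having a nondegenerate two-point cut point are both open conditions. By Fubini's theorem, for almost every $\lambda$ the exceptional pairs $(a,e)$ form a null set. For Gaussian $e$, the direction of $\Pi_a^\perp e$ is uniform. This proves (L1). ∎

### B.3 The Ideal Medial Walk

Define a Markov kernel $Q$ on $\mathcal M$ as follows. From $a$, draw $z\sim\mathcal N(0,I)$ and let $u$ be the direction of $\Pi_a^\perp z$. If $(a,u)\notin\mathcal R$, stay at $a$. Otherwise, let $(x,a,b)$ be the crossing on this ray, and move to $b$ with probability

$$\chi(x)\min\left\{1,\frac{p(b)\,\Delta(x,a)}{p(a)\,\Delta(x,b)}\right\}.\tag{10}$$

**Lemma B.4.** *The kernel $Q$ is reversible with respect to $\mu$. Under (L2), the following also hold.*

1. *There are $C,\gamma>0$ such that $\sup_a\|Q^T(a,\cdot)-\mu\|_{\mathrm{TV}}\le Ce^{-\gamma T}$.*
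2. *There are $N_0,r_0>0$, depending only on $\mathcal M$ and $K$, such that any two points of $\mathcal M$ are joined by a chain of at most $N_0$ crossing pairs $(a,b)$, each with $\|a-b\|\ge r_0$.*

*Proof.* By (9), the measure of accepted moves from $a\sim\mu$ to $b$ is a constant multiple of

$$\chi(x)\,\frac{\|b-a\|}{2\rho^c}\min\left\{\frac{p(a)}{\Delta(x,a)},\frac{p(b)}{\Delta(x,b)}\right\}d\mathcal H^{d-1}(x).$$

This is symmetric in $a$ and $b$, which proves reversibility.

Fix $a$, and choose crossings $(x_i,a,b_i)$ for $i=1,\dots,n$, repetitions allowed, whose spaces $L(x_i,a,b_i)$ span $T_a$. The vectors $z_{2i-1}=x_i-a$ and $z_{2i}=x_i-b_i$ propose the loop

$$a\to b_1\to a\to\cdots\to b_n\to a.$$

For nearby starting points $a'$ and nearby $\mathbf z=(z_1,\dots,z_{2n})$, let $\Psi(a',\mathbf z)$ be the endpoint when all proposals are accepted. This map is $C^1$ by Appendix A.2.

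We claim that $\partial_{\mathbf z}\Psi$ is onto at the loop. Let $w\in N_{b_i}\cap(b_i-a)^\perp$. By (8) with the two nearest points exchanged, $g$ has nonzero derivative on $b_i+N_{b_i}$ at $x_i$. So there is a curve $x_i(s)$ in $\Sigma\cap(b_i+N_{b_i})$ with initial velocity $w$. Along it, $b_i$ remains a nearest point.

Replace $z_{2i}$ by $x_i(s)-b_i$. The $i$-th return then ends at $a(s)=\alpha(x_i(s))$. In each later excursion, keep the outgoing vector fixed, and choose the returning vector so that the walk goes back through the same crossing. This defines a $C^1$ curve $\mathbf z(s)$ with $\Psi(a,\mathbf z(s))=a(s)$. By (7), the velocity of $a(s)$ is $H(x_i,a)^{-1}\Pi_aw$. These velocities span $T_a$, which proves the claim.

Select $n$ coordinates of $\mathbf z$ on which the derivative is invertible. Apply the inverse function theorem, with $a'$ and the remaining coordinates as parameters. For all nearby parameters, a small cube in the selected coordinates maps diffeomorphically, with bounded Jacobian, onto a set containing a fixed open neighborhood $B_a$ of $a$. The Gaussian density, the acceptance probabilities and the jump lengths are bounded below on these nearby paths. After shrinking $B_a$, there is thus $\delta_a>0$ such that

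$$Q^{2n}(a',\cdot)\ge\delta_a\,d\mathcal M|_{B_a}\qquad\text{for all }a'\in B_a.$$

Moreover, any two points of $B_a$ are joined by $2n$ crossing pairs whose lengths are bounded below. The sets $B_a$ and these length bounds do not depend on $p$.

Cover $\mathcal M$ by $N$ such sets. Since $\mathcal M$ is connected, any two of them are joined by a sequence of $N$ sets from the cover, repetitions allowed, in which consecutive sets intersect. This proves part 2 with $N_0=2nN$.

The intersections are open and so have positive volume. Iterating the last display gives $Q^{N_0}(a,\cdot)\ge\delta\mu$ for all $a$ and some $\delta>0$. Thus $Q^{N_0}$ contracts total variation by the factor $1-\delta$, which proves part 1. ∎

### B.4 Proofs for Section 4

*Proof of Theorem 4.1.* Let $\mu^t\propto e^{tf}\mu$, and let $X$ have the posterior law given $x$ under this prior. Differentiation gives

$$\partial_tD^{\mu^t}_\sigma(x)=\operatorname{Cov}(X,f(X)),\qquad\sigma^2\operatorname{div}D^{\mu^t}_\sigma(x)=\operatorname{tr}\operatorname{Cov}(X).$$

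The first covariance has norm at most $\operatorname{diam}(\mathcal M)\operatorname{osc}f$. Integrating over $t\in[0,1]$ proves the first bound.

If $f$ is Lipschitz, then $\operatorname{Var}f(X)\le\operatorname{Lip}(f)^2\operatorname{tr}\operatorname{Cov}(X)$. By Cauchy–Schwarz,

$$\|\partial_tD^{\mu^t}_\sigma\|\le\operatorname{Lip}(f)\,\sigma^2\operatorname{div}D^{\mu^t}_\sigma.$$

The denoiser takes values in the convex hull of $\mathcal M$. The divergence theorem therefore gives

$$\|D^\nu_\sigma-D^\mu_\sigma\|_{L^1(K)}\le\operatorname{Lip}(f)\,\sigma^2\operatorname{diam}(K)\,\mathcal H^{d-1}(\partial K).$$

The supremum norm is at most $\operatorname{Lip}(f)\operatorname{diam}(K)^2$. Interpolating and dividing by $\sigma^2$ completes part 1.

By Lemma B.4(2), some crossing $(x,a,b)$ has $\|a-b\|\ge r_0$ and $|\delta|\ge\operatorname{osc}f/N_0$, where $\delta=f(b)-f(a)$. Replacing $\mu$ by $\nu$ adds $f(\beta)-f(\alpha)$ to $\kappa$ and leaves $\alpha,\beta,g$ unchanged. Choose $y_\sigma\to x$ with $g(y_\sigma)/\sigma^2=-\kappa(x)-\delta/2$. By Lemma B.1(3),

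$$\|D^\nu_\sigma(y_\sigma)-D^\mu_\sigma(y_\sigma)\|\to\|b-a\|\,|\ell(\delta/2)-\ell(-\delta/2)|=\|b-a\|\tanh(|\delta|/4).$$

This proves part 3.

If $\nu\neq\mu$, then $\delta\ne0$. Shrink $W$ so that $|f(\beta)-f(\alpha)|\ge|\delta|/2$ on it. For small $\sigma$, the denoisers then differ by a fixed positive amount on $W\cap\{|g|\le\sigma^2\}$. This set has volume of order $\sigma^2$, because $\nabla g\ne0$. Part 2 follows. ∎

*Proof of Theorem 4.2.* The posterior under $\nu$ is proportional to $e^f\pi_{y,\sigma}$. Suppose $f$ is constant on each $P(x)$, and let $y_j\to x\in G$ and $\sigma_j\to0$. By Lemma B.1(1), $f$ is constant on the support of every limit point of $\pi_{y_j,\sigma_j}$. So the difference of the two posterior means tends to zero. This is local uniform convergence.

Conversely, assume that $D^\nu_\sigma-D^\mu_\sigma\to0$ locally uniformly on $G$. Suppose that $a,b\in P(x)$ and $f(a)<f(b)$ for some $x\in G$. Since $P(x)$ is countable, there is $\theta\in(f(a),f(b))$ outside $f(P(x))$.

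For small $\delta>0$, the point $x+\delta(a-x)$ has the unique nearest point $a$, and similarly for $b$. As $\sigma\to0$, the continuous function $y\mapsto\pi_{y,\sigma}(f>\theta)$ tends to $0$ at the first point and to $1$ at the second. Hence there are $y_j\to x$ and $\sigma_j\to0$ with $\pi_{y_j,\sigma_j}(f>\theta)=\frac12$. A subsequence converges to a law $\pi$ on $P(x)$. Since $\pi(f=\theta)=0$, we have $\pi(f>\theta)=\frac12$.

For any $z\in\mathbb R^d$, the posterior at $y_j+\sigma_j^2z$ is proportional to $e^{\langle z,\cdot\rangle}\pi_{y_j,\sigma_j}$. Comparing the two denoisers at these points and passing to the limit gives

$$\nabla_z\log\int e^{\langle z,w\rangle}\,\pi(dw)=\nabla_z\log\int e^{\langle z,w\rangle+f(w)}\,\pi(dw).$$

By uniqueness of Laplace transforms, $e^f\pi$ is a multiple of $\pi$. So $f$ is constant $\pi$-almost everywhere, contradicting $\pi(f>\theta)=\frac12$. ∎

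*Proof of Corollary 4.3.* Let $x(a)$ be the cut point of the inward normal ray at $a$. It exists by positive curvature, and it is continuous in $a$ by Appendix A.1. If it were constant, $\mathcal M$ would be a sphere. Let $f$ be a nonconstant coordinate of $x(a)$.

A point $x$ with several nearest points lies inside $\mathcal M$, and by (F1) it equals $x(a)$ for each $a\in P(x)$. So $f$ is constant on every $P(x)$, and the first part of Theorem 4.2 applies with $G=\mathbb R^d$. ∎

### B.5 Proofs for Section 5

Call a query at $(y,\tau)$ *accurate* if $\|\hat D_\tau(y)-D_\tau(y)\|\le\eta^3$. Call a step of either version of the walk *reliable* if:

- all its queries outside the bisections are accurate; and
- each sign used by a bisection at $t$ is the sign of $F_\tau(t')$ for some accurate query with $t'\in[t,t+\eta\sigma^2]$.

Throughout, $\eta\to0$ and $\eta\ge1/\log(1/\sigma)$, so $\sigma=o(\eta^3)$.

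**Lemma B.5.** *Consider reliable steps along a sequence $\sigma\to0$, with $\hat a\to a\in\mathcal M$ and a fixed $z$ such that $\Pi_a^\perp z\ne0$. Let $u$ be the direction of $\Pi_a^\perp z$.*

1. *If the ray $a+tu$ has no cut point in $\Omega$, the acceptance probability tends to $0$.*
2. *If its cut point is a crossing $(x,a,b)$, then $\hat b\to b$ and the acceptance probability tends to (10).*

*Proof.* By Lemma B.1(2), accurate queries on a compact subset of $U$ return $P+O(\eta^3)$. Hence $J(\hat a)\to dP(a)=\Pi_a$. It follows that $\hat u\to u$ and that $y(t)\to a+tu$ uniformly on bounded intervals. Also, consecutive scan values on a compact subset of $U$ differ by $O(\eta)$, so they do not trigger Step 2.

For part 1, fix $\delta>0$. By convexity of $\Omega$ and (F1), the compact set

$$\{a+tu:\ t\ge0,\ \chi(a+tu)\ge\delta/2\}$$

lies in $U$. For small $\sigma$, Step 2 can therefore stop only where $\chi(y(k\eta))<\delta$. Since $\delta$ is arbitrary, the claim follows.

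For part 2, we follow the steps of the algorithm.

*The scan.* Let $\rho=\|x-a\|$, and let $W$ be as in Lemma B.1(3). By (8), there is $\delta\in(0,\rho)$ such that, for small $\sigma$ and $|t-\rho|\le\delta$, the point $y(t)$ lies in the interior of $W$, at a fixed distance from its boundary, and $g(y(t))$ has slope bounded below by a positive constant. This function has a unique zero $t_*$ in that interval, and $t_*\to\rho$. By (F1), the scan does not stop on $[0,\rho-\delta/2]$.

If $\rho-\delta\le t\le t_*-\eta/2$, then $g\le-\eta/C$ at all points within $2\eta^2$ of $y(t)$. At such points, $D_\tau=\alpha+O(\sigma)$. In the same way, $D_\tau=\beta+O(\sigma)$ within $2\eta^2$ of $y(t)$ when $t_*+\eta/2\le t\le\rho+\delta$.

Let $k_0$ be the largest integer with $k_0\eta\le t_*-\eta/2$. No index below $k_0$ triggers Step 2. The scan values at $k_0\eta$ and $(k_0+2)\eta$ tend to $a$ and $b$, so the scan stops at $k\in\{k_0,k_0+1\}$. Therefore

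$$t_-\le t_*-\eta/2,\qquad t_+\ge t_*+\eta/2,\qquad t_\pm\to\rho,\qquad\hat b\to b.$$

*The determinants.* All points used by $J(y(t_\pm))$ lie within $2\eta^2$ of $y(t_\pm)$. By (7),

$$J(y(t_-))\to H(x,a)^{-1}\Pi_a,\qquad J(y(t_+))\to H(x,b)^{-1}\Pi_b.$$

Also $J(\hat b)\to\Pi_b$. Hence $\Gamma_a\to1/\Delta(x,a)$ and $\Gamma_b\to1/\Delta(x,b)$.

*The bisections.* Put $G_\tau(t)=g(y(t))/\tau^2+\kappa(x)$. By Lemma B.1(3), uniformly over accurate queries with $t\in[t_-,t_++\eta\sigma^2]$,

$$F_\tau(t)=\|b-a\|^2\big(\ell(G_\tau(t))-\tfrac12\big)+o(1).$$

A negative sign thus implies $G_\tau(t)\le o(1)$, and a nonnegative sign implies $G_\tau(t)\ge-o(1)$. These two inequalities also hold at $t_-$ and $t_+$, respectively. Moving $t$ by at most $\eta\sigma^2+\sigma^3$ changes $G_\tau$ by $o(1)$. Applying the inequalities to the two final endpoints gives $G_\tau(t_\tau)\to0$. Consequently,

$$g(y(t_\sigma))-g(y(t_{2\sigma}))=3\sigma^2\big(\kappa(x)+o(1)\big).$$

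By the mean value theorem and (8), the left side equals $(t_\sigma-t_{2\sigma})(\langle b-a,u\rangle+o(1))$. Since $\langle b-a,u\rangle>0$, we get $\hat\kappa\to\kappa(x)$. Finally, (2) gives

$$e^{\hat\kappa}\sqrt{\Gamma_b/\Gamma_a}\to\frac{p(b)\,\Delta(x,a)}{p(a)\,\Delta(x,b)},$$

and $\chi(y(k\eta))\to\chi(x)$. ∎

*Proof of Theorem 5.1.* By (1), the denoiser error on $K$ is at most $4\varepsilon_\sigma=o(\eta^3)$. So every step is reliable for small $\sigma$.

Almost every $y_0$ has a unique nearest point $a_0$, because the distance function is differentiable almost everywhere. Then $\hat a_0\to a_0$ by Lemma B.1(1). The law of $a_0$ is absolutely continuous with respect to $\mu$. Indeed, the points projecting into a null subset of $\mathcal M$ lie in the image of a null subset of the normal bundle under the $C^1$ map $(a,v)\mapsto a+v$.

Run the ideal chain $(a_j)$ from $a_0$. Use the same Gaussian vectors, and the same uniform variables for acceptance, as in the Medial Walk. Since $\mu Q=\mu$, the law of each $a_j$ is absolutely continuous. By (L1), almost surely each ideal step falls under one of the two cases of Lemma B.5. Almost surely, each uniform variable is also positive and different from the ideal acceptance probability.

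By induction, Lemma B.5 gives $\hat a_j\to a_j$ almost surely for every $j\le T$. Let $\mu_T$ be the law of $a_T$. Then (4) follows from Lemma B.4(1).

Each step uses $4(d+1)$ queries for the Jacobians, $O(1+\operatorname{diam}(K)/\eta)$ for the scan, and $O(\log(1/\sigma))$ for the bisections. ∎

*Proof of Theorem 5.2.* Let $\mathcal B\subset K$ be the set where a query at one of the two levels is inaccurate. By (1) and Markov's inequality,

$$|\mathcal B|\le2(4\varepsilon_\sigma/\eta^3)^q\sigma^2=o(\eta^{2d+1}\sigma^2).$$

In particular, $y_0\notin\mathcal B$ with probability $1-o(1)$.

Condition on everything that precedes the relevant random translation. Then each point used by a Jacobian, and each point $y(t)$ with $t$ fixed, has density at most $C\eta^{-2d}$. There are $O(d+1/\eta)$ Jacobian points and possible scan points. With probability $1-o(1)$, none of them lies in $\mathcal B$.

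By Fubini's theorem, the expected length of $\{t\in[0,\operatorname{diam}K+1]:y(t)\in\mathcal B\}$ is $o(\eta\sigma^2)$. So, with probability $1-o(1)$, this length is at most $\eta\sigma^2/16$. On this event, each point drawn for a majority vote is inaccurate with conditional probability at most $1/16$, whichever interval the bisection has selected.

The probability that at least half of the $m$ points are inaccurate is at most $2^m16^{-m/2}\le\log^{-2}(1/\sigma)$. If fewer than half are inaccurate, the majority sign is attained at an accurate point. A union bound over the $O(\log(1/\sigma))$ votes shows that each step is reliable with probability $1-o(1)$.

By the Borel–Cantelli lemma, every sequence $\sigma\to0$ has a subsequence along which, almost surely, the initial query is eventually accurate and the first $T$ steps are eventually reliable. The coupling in the previous proof applies along this subsequence. Hence $\hat a_T\to a_T$ in probability. Voting multiplies the number of bisection queries by $m$. ∎

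**Vanishing translations.** Suppose the data law is translated by a vector tending to zero with $\sigma$. In coordinates that follow the translation, this shifts $K$, $\chi$ and $y_0$ by $o(1)$. Lemma B.5 uses accuracy only on compact subsets of $\Omega$, the function $\chi$ is uniformly continuous, and Lemma B.1(1) allows moving points. Both proofs therefore apply unchanged.

*Proof of Theorem 5.3.* For part 1, apply Theorem 4.1(1) to a nonconstant $f$ with $C_K\operatorname{Lip}(f)\le\epsilon$. For part 2, expanding the square gives

$$\int e^{-\|x-a-\sigma^2\xi\|^2/(2\sigma^2)}e^{\langle\xi,a\rangle}\mu(da)=e^{\langle\xi,x\rangle-\sigma^2\|\xi\|^2/2}\int e^{-\|x-a\|^2/(2\sigma^2)}\mu(da).$$

Taking the logarithmic gradient in $x$ proves the claim. ∎

### B.6 Proof for Section 6

*Proof of Theorem 6.1.* By Lemma B.5 and continuity of $\phi$, the modified acceptance probability converges to (10) with $p$ replaced by $pe^{-\phi}$. It still tends to zero on rays with no cut point in $\Omega$. Lemma B.4 holds for every positive continuous density, and hence for the density of $\mu^\phi$. The two coupling arguments of Appendix B.5 now give the result. ∎
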